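# A conditional gradient algorithm for distributed online optimisation with a horizon-free oracle cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed online optimisation of smooth, strongly convex losses when each of $n$ nodes may call a local linear optimisation oracle with parameter $\rho$ once per round. The known analysis of this oracle multiplies the logarithmic regret by $\rho^2$. We show that, for losses fixed in advance, this cost can be made additive and independent of the horizon $T$. In dimension $d$, a randomised conditional gradient algorithm has expected global regret $O(n\tau\log T+n\rho^2\log(2\kappa d\rho\tau))$, where $\kappa$ is the condition number and $\tau$ is the averaging time of the network. Its nominal regret satisfies the same bound with $n\log T$ as the first term. We also prove that the additive term is necessary, even for randomised methods. Once $T$ and $d$ exceed polynomial thresholds, these results determine both minimax regrets up to absolute constants on every connected graph.

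## 1 | INTRODUCTION

In distributed online optimisation, each node of a network receives its own stream of losses and talks only to its neighbours, yet its decisions are judged on the losses of all nodes. Let $1-\sigma_2$ be the spectral gap of the communication matrix. For strongly convex losses, distributed gradient descent has regret $O(n^{3/2}(1-\sigma_2)^{-1}\log T)$ [2]. Wan et al. [3] improved this to $O(n(1-\sigma_2)^{-1/2}\log n\log T)$ and showed that, on particular graphs, at most the factor $\log n$ can be removed. Both methods project onto the feasible set.

Conditional gradient methods replace projection by linear optimisation [4]. With an ordinary linear oracle, the method in [3] has regret $O(nT^{2/3}(\log T)^{1/3})$ for strongly convex losses. For convex losses, sharp lower bounds for that oracle were recently obtained in [6, 7]. Garber and Hazan [5] introduced the *local* linear optimisation oracle (LLOO), whose quality is measured by a parameter $\rho\ge1$. On a polytope, they implement it by one linear optimisation, with $\rho$ equal to $\sqrt d$ times a geometric constant. For one learner they obtain regret $O(\rho^2\log T+\rho^4)$.

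Shen, Li, Fang and Dong [1] carried this oracle over to networks. For smooth, strongly convex losses they state a nominal regret of order $n\log T$ and a global regret of order $n^{3/2}(1-\sigma_2)^{-1}\log T$, without accounting for $\rho$. The present paper improves that theorem and determines the true cost of the oracle.

The contributions are as follows, with regret measured in units of $G^2/\mu$ (squared gradient bound over strong convexity).

1. One algorithm, using one LLOO call and one gradient per node and round, achieves both
$$\mathbb E R(T)=O\big(n\log T+n\rho^2\log(2\kappa d\rho\tau)\big),\qquad \mathbb E R^i(T)=O\big(n\tau\log T+n\rho^2\log(2\kappa d\rho\tau)\big)$$
for the nominal and global regret (Theorems 1 and 2). One may take $\tau=O((1-\sigma_2)^{-1/2}\log n)$, or twice the graph diameter. The coefficient of $\log T$ therefore has the order obtained in [3] with exact projections.
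2. For $n=1$, the expected regret is at most $\frac12\ln T+O(\rho^2\log(2\kappa d\rho))$. For smooth losses fixed in advance, this improves both terms of the bound in [5].
3. Every admissible randomised method has regret $\Omega(n\rho^2\log\min\{T,d\})$ on some polytope with quadratic losses, provided $T$ and $d$ exceed polynomial thresholds (Theorem 4). To our knowledge, this is the first regret lower bound in terms of $\rho$.

Several ingredients come from earlier work. The conditional gradient step is that of [5], and the quadratic surrogate losses follow [8]. Accelerated gossip spread over blocks follows [3, 13]. Perturbing the leader and analysing a smoothed potential go back to [9, 10]. Smoothness is used to absorb sampling noise in [11], and perturbed leaders are reused over many rounds in [9, 12]. Here these ideas are combined with a first-order likelihood-ratio correction, which lets two *outdated* approximate projections reproduce the current smoothed leader almost without bias.

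Section 2 describes the problem and the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations and Terminologies.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$ for real $z$. The function $\operatorname{clip}$ truncates a number to $[-1,1]$. The projection onto the feasible set $\mathcal K$ is $\Pi$; it appears only in the analysis. For a standard Gaussian vector $\xi\in\mathbb R^d$ and $\eta\ge0$, put
$$\psi(y)=\max_{x\in\mathcal K}\Big\{\langle y,x\rangle-\tfrac12\|x\|^2\Big\},\qquad \psi_\eta(y)=\mathbb E\,\psi(y+\eta\xi),\qquad \Pi_\eta(y)=\mathbb E\,\Pi(y+\eta\xi).$$
The function $\psi$ is convex with $\nabla\psi=\Pi$, and both $\Pi$ and $\Pi_\eta$ are 1-Lipschitz.

## 2 | PROBLEM STATEMENT AND ALGORITHM

### 2.1 | Distributed online convex optimisation

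The nodes $[n]$ form a connected undirected graph of diameter $\Delta$. They share a compact convex set $\mathcal K\subset\mathbb R^d$ and know one point $x_0\in\mathcal K$. Round $t$ has four steps.

1. The nodes simultaneously make at most one oracle call each.
2. Node $i$ chooses $x_{i,t}\in\mathcal K$.
3. The loss $f_{i,t}$ is revealed to node $i$.
4. Neighbours exchange one message.

The losses are $\mu$-strongly convex and $\beta$-smooth, with gradients bounded by $G$, as made precise in Section 3. We write $\kappa=\beta/\mu\ge1$ and $\Lambda=4G/\mu$.

### 2.2 | Regret

Let $x^*$ minimise $\sum_{t\le T}\sum_j f_{j,t}$ over $\mathcal K$. As in [1], the nominal regret and the global regret of node $i$ are
$$R(T)=\sum_{t=1}^T\sum_{j=1}^n\big(f_{j,t}(x_{j,t})-f_{j,t}(x^*)\big),\qquad R^i(T)=\sum_{t=1}^T\sum_{j=1}^n\big(f_{j,t}(x_{i,t})-f_{j,t}(x^*)\big).$$

### 2.3 | A randomised distributed conditional gradient algorithm

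**Definition 1** (Local linear optimisation oracle [5]). Given $x\in\mathcal K$, $r>0$ and $g\in\mathbb R^d$, an LLOO with parameter $\rho\ge1$ returns $p=\mathrm{LLOO}(x,r,g)\in\mathcal K$ such that $\|p-x\|\le\rho r$ and $\langle g,p\rangle\le\langle g,y\rangle$ for all $y\in\mathcal K\cap B(x,r)$. We set $\mathrm{LLOO}(x,0,g)=x$.

A conditional gradient step towards a target $y$ updates a point and a radius:
$$\mathrm{CG}(x,r;y)=\Big(x+\frac{\mathrm{LLOO}(x,r,x-y)-x}{2\rho^2},\ \Big(1-\frac1{8\rho^2}\Big)r\Big).$$
A *run of length $k$* with target $y$ applies this step $k$ times, starting from $(x_0,\|x_0-y\|)$, and outputs the last point.

**Definition 2.** An *averaging routine of length* $\tau\ge1$ takes one vector $Z_j$ from each node and, within $\tau$ rounds, delivers $\sum_jP_{ij}Z_j$ to node $i$. Here $P$ is a fixed doubly stochastic matrix with all entries at least $1/(2n)$.

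**Targets.** Fix $\lambda\in(0,1/2]$. Epoch $s\ge0$ consists of rounds $s\tau+1,\dots,(s+1)\tau$. In each round, node $i$ forms a vector $a_{i,t}$ from its gradient. During epoch $s$, a fraction $\lambda$ of its accumulated vector $Z_{i,s}$ is averaged over the network, while the rest stays in use. Starting from $Z_{i,0}=0$, set
$$Z_{i,s+1}=(1-\lambda)Z_{i,s}+\lambda\sum_jP_{ij}Z_{j,s}+\sum_{t=s\tau+1}^{(s+1)\tau}a_{i,t}.\tag{1}$$
For $t$ in epoch $s$, let $c_t=t-1-\lambda s\tau$, so that $c_t\ge(1-\lambda)(t-1)$. The targets are $y_{i,1}=x_0$ and
$$y_{i,t}=\frac1{c_t}\Big((1-\lambda)Z_{i,s}+\sum_{t'=s\tau+1}^{t-1}a_{i,t'}\Big),\qquad t\ge2.\tag{2}$$

**Schedule.** Let $T_0\ge3$ be the least integer such that
$$T_0\ge\kappa dL^4,\qquad\text{where } L=600\rho^2\ln T_0+3\tau.\tag{3}$$
Since $\ln z\le8z^{1/8}$, we have $\ln T_0=O(\ln(2\kappa d\rho\tau))$. Put $t_0=T_0$ and, for $b\ge0$,
$$k_b=\lceil16\rho^2\ln t_b\rceil,\qquad t_{b+1}=t_b+3k_b,\qquad \varepsilon_b=T_0^{1/5}t_b^{-6/5},\qquad \eta_b=\Lambda\sqrt{\frac{\varepsilon_b}{\kappa d}}.$$
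Block $b$ consists of the rounds $t_b\le t<t_{b+1}$. Blocks and epochs need not be aligned.

**ALGORITHM 1** (at node $i$)

Initialise $x_{i,1}=w_{i,1}=x_0$ and $r_{i,1}=0$. For $t=1,2,\dots$:

1. Compute the target $y_{i,t}$.
2. If $2\le t<T_0$, set
$$(x_{i,t},r_{i,t})=\mathrm{CG}\big(x_{i,t-1},\ r_{i,t-1}+\|y_{i,t}-y_{i,t-1}\|;\ y_{i,t}\big),\qquad w_{i,t}=x_{i,t}.$$
3. If $t=t_b$, draw a standard Gaussian vector $\xi_{i,b}$. Queue three runs of length $k_b$, with targets $y_{i,t_b}$ and $y_{i,t_b}\pm\eta_b\xi_{i,b}$. Call their outputs $p^0_{i,b}$ and $p^\pm_{i,b}$.
4. If $t\ge T_0$, perform the next queued CG step.
5. If $t$ is in block $0$, set $x_{i,t}=w_{i,t}=x_{i,t-1}$.
6. If $t$ is in block $b+1$ with $b\ge0$, set
$$\theta=\operatorname{clip}\frac{\langle\xi_{i,b},\,y_{i,t}-y_{i,t_b}\rangle}{\eta_b},\qquad x_{i,t}=\frac{1+\theta}2p^+_{i,b}+\frac{1-\theta}2p^-_{i,b},\qquad w_{i,t}=p^0_{i,b}.$$
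7. Play $x_{i,t}$, receive $f_{i,t}$, and set $a_{i,t}=w_{i,t}-\nabla f_{i,t}(w_{i,t})/\mu$.
8. Perform one round of the averaging routine. If the epoch ends, apply (1).

**Remark 1.** The algorithm does not need to know $T$. Apart from the oracle and the messages, it uses $O(d)$ memory and arithmetic per node and round. From round $t_1$ on, the gradient is evaluated at the reference point $w_{i,t}\in\mathcal K$ rather than at the played point. This is permitted because, as in [1], the loss function is revealed.

## 3 | REGRET ANALYSIS

**Assumption 1.** The losses are differentiable on $\mathbb R^d$. Each loss $f$ satisfies, for $x,y\in\mathcal K$,
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\beta2\|y-x\|^2,\qquad\|\nabla f(x)\|\le G.$$

**Assumption 2.** The losses are arbitrary but fixed in advance. The oracle is a fixed measurable function of its input.

The input may include a vertex decomposition of the centre, maintained along the same sequence of CG steps, as the oracle of [5] requires. Under Assumption 2, the quantities $w_{i,t}$, $a_{i,t}$ and $y_{i,t}$ are **deterministic**, since no Gaussian vector enters their computation.

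Assumption 1 gives $\mu\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le2G\|x-y\|$, so $\operatorname{diam}\mathcal K\le\Lambda/2$. Hence the convex set $A=\mathcal K+B(0,G/\mu)$ has diameter at most $\Lambda$. It contains every $a_{i,t}$, every $y_{i,t}$, and every $z_{i,s}:=Z_{i,s}/(s\tau)$ with $s\ge1$. We put $z_{i,0}=x_0$.

**Remark 2.** Two standard averaging routines are available.

(a) Summing and broadcasting along a breadth-first tree gives $P_{ij}=1/n$ with $\tau=\max\{1,2\Delta\}$.

(b) Suppose that, as in [1], communication uses a symmetric doubly stochastic matrix $W$ with positive diagonal and second largest eigenvalue $\sigma_2<1$. Let $C_\tau$ be the Chebyshev polynomial, let $\phi(z)=(2z+1-\sigma_2)/(1+\sigma_2)$, and take
$$P=\frac{C_\tau(\phi(W))}{C_\tau(\phi(1))},\qquad\tau=\Big\lceil\frac{2\ln(4n)}{\sqrt{1-\sigma_2}}\Big\rceil.$$
The map $\phi$ sends $[-1,\sigma_2]$ onto $[-1,1]$, and $C_\tau(\phi(1))\ge\frac12\big(1+\sqrt{2(1-\sigma_2)}\big)^\tau\ge2n$. So $P$ is symmetric, $P\mathbf 1=\mathbf 1$, and $\|P-\mathbf 1\mathbf 1^\top/n\|\le1/(2n)$. This gives Definition 2.

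### 3.1 | Auxiliary lemmas

Lemma 1 is the contraction argument of [5], specialised to projections. For $x\in\mathcal K$, let
$$e(x,y)=\big(\|x-y\|^2-\|\Pi(y)-y\|^2\big)^{1/2}.$$

**Lemma 1.**

(i) $\|x-\Pi(y)\|\le e(x,y)\le\|x-y\|$.

(ii) $e(x,y')\le e(x,y)+\|y'-y\|$.

(iii) If $e(x,y)\le r$ and $(x',r')=\mathrm{CG}(x,r;y)$, then $e(x',y)\le r'$.

*Proof.* Part (i) follows from $\langle y-\Pi(y),x-\Pi(y)\rangle\le0$.

For (ii), the function $\frac12e(x,y)^2=\psi(y)-\langle x,y\rangle+\frac12\|x\|^2$ has the 1-Lipschitz gradient $\Pi(y)-x$ in $y$. By (i),
$$e(x,y')^2\le e(x,y)^2+2e(x,y)\|y'-y\|+\|y'-y\|^2.$$

For (iii), we have $\Pi(y)\in B(x,r)$. The oracle answer $p$ therefore satisfies $2\langle x-y,p-x\rangle\le2\langle x-y,\Pi(y)-x\rangle\le-e(x,y)^2$. With $\alpha=1/(2\rho^2)$,
$$e(x',y)^2\le(1-\alpha)e(x,y)^2+\alpha^2\rho^2r^2\le\Big(1-\frac1{4\rho^2}\Big)r^2\le(r')^2.\qquad\square$$

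The next lemma bounds the disagreement between targets and their movement. We write
$$\hat y_{i,t}=\frac{c_ty_{i,t}+a_{i,t}}{c_t+1}.$$
If $\tau\nmid t$, then $y_{i,t+1}=\hat y_{i,t}$ and $c_{t+1}=c_t+1$. If $t=(s+1)\tau$, then (1) and (2) give the convex combination
$$y_{i,t+1}=z_{i,s+1}=\frac{c_t+1}t\,\hat y_{i,t}+\frac{\lambda s\tau}t\sum_jP_{ij}z_{j,s}.\tag{4}$$

**Lemma 2** (Network error). For all nodes $i,j$ and all $t'\ge t\ge2$,
$$\|y_{i,t}-y_{j,t}\|\le\frac{4\tau\Lambda}{\lambda(t-1)},\tag{5}$$
$$\sum_{k<t}\|y_{i,k+1}-y_{i,k}\|\le5\Lambda(1+\ln t),\qquad\|y_{i,t'}-y_{i,t}\|\le\frac\Lambda t\big(5(t'-t)+3\tau\big).\tag{6}$$

*Proof.* Let $o_s=\max_{i,j}\|Z_{i,s}-Z_{j,s}\|$. The matrix $P$ is the mean of $\mathbf 1\mathbf 1^\top/n$ and a stochastic matrix. Hence $o_{s+1}\le(1-\lambda/2)o_s+\tau\Lambda$, and so $o_s\le2\tau\Lambda/\lambda$. The bracketed terms in (2) for two nodes differ by at most $(1-\lambda)o_s+\tau\Lambda\le2\tau\Lambda/\lambda$. Since $c_t\ge(t-1)/2$, this proves (5).

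For every $t\ge1$ we have $\|\hat y_{i,t}-y_{i,t}\|\le\Lambda/(c_t+1)\le2\Lambda/t$. A further displacement occurs only when $t=(s+1)\tau$ with $s\ge1$. In that case
$$\Big\|\sum_jP_{ij}z_{j,s}-z_{i,s}\Big\|\le\frac{2\Lambda}{\lambda s},\qquad\|z_{i,s}-\hat y_{i,t}\|\le\frac{\tau\Lambda}{c_t+1}\le\frac\Lambda{\lambda s},$$
so (4) gives $\|y_{i,t+1}-\hat y_{i,t}\|\le3\tau\Lambda/t$. Thus
$$\|y_{i,t+1}-y_{i,t}\|\le\frac\Lambda t\big(2+3\tau\mathbf 1_{\{\tau\mid t\}}\big).$$
Summation gives (6), since $[t,t')$ contains at most $(t'-t)/\tau+1$ multiples of $\tau$. $\square$

Lemma 3 explains Step 6: the error caused by an outdated target is of second order.

**Lemma 3.** Let $\eta>0$, $\|y'-y\|\le\eta$ and $\theta=\operatorname{clip}(\langle\xi,y'-y\rangle/\eta)$. Define
$$X=\frac{1+\theta}2\Pi(y+\eta\xi)+\frac{1-\theta}2\Pi(y-\eta\xi).$$
Then $\|\mathbb EX-\Pi_\eta(y')\|\le3\|y'-y\|^2/(2\eta)$.

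*Proof.* Put $h=\|y'-y\|/\eta\le1$, $\zeta=\langle\xi,y'-y\rangle/\eta\sim N(0,h^2)$ and $V=\Pi(y+\eta\xi)$. The symmetry $\xi\mapsto-\xi$ gives $\mathbb EX=\mathbb E[(1+\theta)V]$. Shifting the Gaussian density gives $\Pi_\eta(y')=\mathbb E[\exp(\zeta-h^2/2)V]$. Therefore
$$\Pi_\eta(y')-\mathbb EX=\mathbb E[UV],\qquad U=\exp(\zeta-h^2/2)-1-\theta,\qquad\mathbb EU=0.$$
We have
$$\mathbb E\big(\exp(\zeta-h^2/2)-1-\zeta\big)^2=\exp(h^2)-1-h^2\le h^4,\qquad|\zeta-\theta|\le\zeta^2/4.$$
Hence $(\mathbb EU^2)^{1/2}\le(1+\sqrt3/4)h^2\le\frac32h^2$.

By the Gaussian Poincaré inequality [16], an $\eta$-Lipschitz function of $\xi$ has variance at most $\eta^2$. This applies to $\langle u,V\rangle$ for every unit vector $u$. Cauchy–Schwarz then gives $|\langle u,\mathbb E[UV]\rangle|\le\frac32h^2\eta$. $\square$

Let $\eta(t)=0$ for $t<t_1$, and $\eta(t)=\eta_b$ for $t$ in block $b+1$. Define
$$v_{i,t}=\Pi_{\eta(t)}(y_{i,t}),\qquad\mathcal L=1+\ln\min\{T,T_0\}.$$
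The next lemma shows that the total cost of following $v_{i,t}$ stays bounded as $T\to\infty$.

**Lemma 4** (Oracle error). For every node $i$,
$$G\sum_{t\le T}\|\mathbb Ex_{i,t}-v_{i,t}\|\le280\,\frac{G^2}\mu\rho^2\mathcal L,\qquad\frac\beta2\sum_{t\le T}\mathbb E\|x_{i,t}-w_{i,t}\|^2\le896\,\frac{G^2}\mu.\tag{7}$$
Moreover,
$$\frac{\mu d}2\Big(t_1\eta_0^2+\sum_{t\ge1}\eta(t)^2\Big)\le65\,\frac{G^2}\mu.\tag{8}$$

*Proof.* **The schedule.** Put $\vartheta_b=t_b/T_0$. By (3), $\ln T_0\ge10$, so $\ln t_b\le\vartheta_b^{1/10}\ln T_0$. Hence
$$3k_b\le51\rho^2\vartheta_b^{1/10}\ln T_0\le t_b/10.$$
It follows that $t_{b+2}\le1.21\,t_b$ and $t_{b+2}-t_b\le108\rho^2\vartheta_b^{1/10}\ln T_0$. In particular,
$$\sum_{b\ge0}(t_{b+2}-t_{b+1})\varepsilon_b\le1.21^{6/5}\,T_0^{1/5}\sum_{t>T_0}t^{-6/5}\le7.\tag{9}$$
Since $d\eta_b^2\le\Lambda^2\varepsilon_b$ and $t_1\varepsilon_0\le1.1$, this proves (8).

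**Rounds before $t_1$.** Here $x_{i,t}=w_{i,t}$, so these rounds do not contribute to the second sum in (7). For $t<T_0$, Lemma 1 and induction give $\|x_{i,t}-v_{i,t}\|\le e(x_{i,t},y_{i,t})\le r_{i,t}$. Unrolling the recursion for $r_{i,t}$ and using (6), the sum of these radii up to time $T$ is at most $8\rho^2\cdot5\Lambda\mathcal L$.

Block $0$ is reached only if $T\ge T_0$. It contributes at most $3k_0\Lambda/2\le26\rho^2\Lambda\ln T_0$ to $\sum_t\|\mathbb Ex_{i,t}-v_{i,t}\|$.

**Rounds in block $b+1$.** Write $y=y_{i,t_b}$ and $y'=y_{i,t}$. By (6), $\|y'-y\|\le\Lambda L\vartheta_b^{-9/10}/T_0$. Using $\varepsilon_b=\vartheta_b^{-6/5}/T_0$ and (3),
$$\|y'-y\|^2\le\Lambda^2L^2T_0^{-1/2}\varepsilon_b^{3/2}\le\Lambda\eta_b\varepsilon_b.$$
Also $\varepsilon_b\le1/(\kappa d)$, so $\Lambda\varepsilon_b\le\eta_b$ and hence $\|y'-y\|\le\eta_b$. The points $y,y'$ are deterministic, so Lemma 3 applies with $\xi=\xi_{i,b}$ and $\eta=\eta_b$. Its random point $X$ satisfies
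$$\|\mathbb EX-v_{i,t}\|\le\tfrac32\Lambda\varepsilon_b.$$

A run of length $k_b$ multiplies its initial radius by at most $t_b^{-2}\le\varepsilon_b$. By Lemma 1,
$$\|w_{i,t}-\Pi(y)\|\le\Lambda\varepsilon_b,\qquad\|x_{i,t}-X\|\le\varepsilon_b\big(\Lambda+\eta_b\|\xi_{i,b}\|\big).$$
The last expression has root mean square at most $2\Lambda\varepsilon_b$. In addition, $\|X-\Pi(y)\|\le\eta_b\|\xi_{i,b}\|$. Consequently,
$$\|\mathbb Ex_{i,t}-v_{i,t}\|\le4\Lambda\varepsilon_b,\qquad\frac\beta2\mathbb E\|x_{i,t}-w_{i,t}\|^2\le\frac\beta2\big(4\eta_b\sqrt d\big)^2=8\mu\Lambda^2\varepsilon_b.$$
By (9), these terms sum to at most $28\Lambda$ and $56\mu\Lambda^2$, respectively. Altogether $\sum_{t\le T}\|\mathbb Ex_{i,t}-v_{i,t}\|\le70\rho^2\Lambda\mathcal L$. Substituting $\Lambda=4G/\mu$ gives (7). $\square$

The last lemma is a one-round inequality for the smoothed potential.

**Lemma 5.** Let $c\ge0$, $\hat y=(cy+a)/(c+1)$, $v=\Pi_\eta(y)$ and $\ell(x)=\frac12\|x\|^2-\langle a,x\rangle$. Then
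$$\ell(v)\le c\,\psi_\eta(y)-(c+1)\psi_\eta(\hat y)+\frac{\|a-v\|^2}{2(c+1)}+\frac{d\eta^2}2.$$

*Proof.* Put $\tilde y=y+\eta\xi$, $\tilde a=a+\eta\xi$ and $V=\Pi(\tilde y)$. For $x\in\mathcal K$,
$$\langle\tilde y,x\rangle-\tfrac12\|x\|^2\le\psi(\tilde y)-\tfrac12\|x-V\|^2,$$
$$\langle\tilde a,x\rangle-\tfrac12\|x\|^2=\langle\tilde a,V\rangle-\tfrac12\|V\|^2+\langle\tilde a-V,x-V\rangle-\tfrac12\|x-V\|^2.$$
Add $c$ times the first line to the second and maximise over $x$. This gives
$$(c+1)\psi(\hat y+\eta\xi)\le c\,\psi(\tilde y)+\langle\tilde a,V\rangle-\tfrac12\|V\|^2+\frac{\|\tilde a-V\|^2}{2(c+1)}.$$
The vector $Y=\eta\xi-(V-v)$ has mean zero, and
$$\mathbb E\big[\langle\tilde a,V\rangle-\tfrac12\|V\|^2\big]=-\ell(v)+\tfrac12d\eta^2-\tfrac12\mathbb E\|Y\|^2,\qquad\mathbb E\|\tilde a-V\|^2=\|a-v\|^2+\mathbb E\|Y\|^2.$$
Take expectations. The total coefficient of $\mathbb E\|Y\|^2$ is non-positive, so that term can be dropped. $\square$

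### 3.2 | Regret bound

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,
$$\mathbb ER(T)\le\frac{nG^2}\mu\Big[\frac{\ln T}{2(1-\lambda)}+1300\,\rho^2\big(1+\ln\min\{T,T_0\}\big)\Big].$$

*Proof.* Let $\ell_{i,t}(x)=\frac12\|x\|^2-\langle a_{i,t},x\rangle$. For $t$ in epoch $s$, define
$$\Phi_t(\eta)=\sum_i\big[c_t\psi_\eta(y_{i,t})+\lambda s\tau\,\psi_\eta(z_{i,s})\big].$$
Then $\Phi_1=0$, and
$$\Phi_{t+1}(\eta)-\Phi_t(\eta)\le\sum_i\big[(c_t+1)\psi_\eta(\hat y_{i,t})-c_t\psi_\eta(y_{i,t})\big].\tag{10}$$
Within an epoch, (10) is an equality. At the end of epoch $s$ we have $\Phi_{t+1}(\eta)=t\sum_i\psi_\eta(z_{i,s+1})$, and (10) follows from (4), Jensen's inequality and $\sum_iP_{ij}=1$.

The function $\eta\mapsto\mathbb E\psi(y+\eta\xi)$ is even and convex, hence non-decreasing for $\eta\ge0$. Also $\psi\le\psi_\eta\le\psi+d\eta^2/2$. The sequence $\eta(t)$ increases only at $t=t_1$, and the weights in $\Phi_t$ sum to $n(t-1)$. Thus
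$$\sum_{t\le T}\big[\Phi_t(\eta(t))-\Phi_{t+1}(\eta(t))\big]\le-\Phi_{T+1}(0)+\frac{nt_1d\eta_0^2}2.$$
By (1) and (2), the weighted sum of the points appearing in $\Phi_{T+1}$ is $\sum_{i,t}a_{i,t}$. Since $\psi(y)\ge\langle y,x^*\rangle-\frac12\|x^*\|^2$, we obtain $-\Phi_{T+1}(0)\le\sum_{i,t}\ell_{i,t}(x^*)$. Lemma 5, (10) and (8) now yield
$$\mu\sum_{i,t}\big[\ell_{i,t}(v_{i,t})-\ell_{i,t}(x^*)\big]\le\sum_{i,t}\frac{\mu\|a_{i,t}-v_{i,t}\|^2}{2(c_t+1)}+65\,\frac{nG^2}\mu.\tag{11}$$

We next return to the true losses. Drop the indices $i,t$ and put $g=\nabla f(w)$. For every $u$,
$$\mu[\ell(u)-\ell(w)]=\langle g,u-w\rangle+\frac\mu2\|u-w\|^2.$$
Use this with $u=x^*$ and with $u=v$. Assumption 1 then gives
$$f(x)-f(x^*)\le\mu[\ell(v)-\ell(x^*)]-\frac\mu2\|v-w\|^2+\langle g,x-v\rangle+\frac\beta2\|x-w\|^2.\tag{12}$$
Since $a-v=(w-v)-g/\mu$, Cauchy–Schwarz shows that for $t\ge2$,
$$\frac{\mu\|a-v\|^2}{2(c_t+1)}-\frac\mu2\|v-w\|^2\le\frac{G^2}{2\mu c_t}\le\frac{G^2}{2\mu(1-\lambda)(t-1)}.$$
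For $t=1$ we have $v=w=x_0$, and the left side is at most $G^2/(2\mu)$.

Finally, $g$ and $v$ are deterministic, so $\mathbb E\langle g,x-v\rangle\le G\|\mathbb Ex-v\|$. Summing (12) and using (7) and (11),
$$\mathbb ER(T)\le\frac{nG^2}\mu\Big[\frac12+\frac{1+\ln T}{2(1-\lambda)}+65+280\rho^2\mathcal L+896\Big].$$
The claim follows because $\rho^2\mathcal L\ge1$. $\square$

**Remark 3.** For $n=1$ one may take $\lambda=0$ and $\tau=1$. Then (5) is not needed, and (6) holds because $y_{1,t+1}=\hat y_{1,t}$. The bound becomes
$$\frac{G^2}{2\mu}\ln T+O\Big(\frac{G^2}\mu\rho^2\ln(2\kappa d\rho)\Big).$$
Its leading term, including the constant, is that of projected online gradient descent [8].

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every node $i$ and every $T\ge1$,
$$\mathbb ER^i(T)\le\frac{nG^2}\mu\Big[\frac{\ln T}{2(1-\lambda)}+\frac{16\tau}\lambda(1+\ln T)+2800\,\rho^2\big(1+\ln\min\{T,T_0\}\big)\Big].$$

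*Proof.* Write $\bar x_{j,t}=\mathbb Ex_{j,t}\in\mathcal K$. Smoothness at $\bar x_{i,t}$ and Jensen's inequality give
$$\mathbb E\big[f_{j,t}(x_{i,t})-f_{j,t}(x_{j,t})\big]\le G\|\bar x_{i,t}-\bar x_{j,t}\|+\frac\beta2\mathbb E\|x_{i,t}-\bar x_{i,t}\|^2.$$
As $w_{i,t}$ is deterministic, the last expectation is at most $\mathbb E\|x_{i,t}-w_{i,t}\|^2$. As $\Pi_{\eta(t)}$ is 1-Lipschitz,
$$\|\bar x_{i,t}-\bar x_{j,t}\|\le\|\bar x_{i,t}-v_{i,t}\|+\|\bar x_{j,t}-v_{j,t}\|+\|y_{i,t}-y_{j,t}\|.$$
Sum over $j$ and $t$, and apply (5) and (7). The result is
$$\mathbb ER^i(T)-\mathbb ER(T)\le\frac{nG^2}\mu\Big[\frac{16\tau}\lambda(1+\ln T)+560\rho^2\mathcal L+896\Big].$$
Adding the bound of Theorem 1 completes the proof. $\square$

**Remark 4.** With $\lambda=1/2$, $n\ge2$ and the routine of Remark 2(b), Theorem 2 reads
$$\mathbb ER^i(T)=O\Big(\frac{nG^2}\mu\Big[\frac{\ln n}{\sqrt{1-\sigma_2}}\ln T+\rho^2\ln(2\kappa d\rho\tau)\Big]\Big),\qquad T\ge2.$$
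Theorem 1 holds for the same run, and its coefficient of $\ln T$ does not depend on the graph.

**Remark 5.** The time $T_0$ is polynomial in the parameters but large, and the constants have not been optimised. If Step 2 is used forever, the algorithm is deterministic and $x_{i,t}=w_{i,t}$. The proofs then use neither smoothness nor Assumption 2, and both theorems hold with $\min\{T,T_0\}$ replaced by $T$. Even this variant removes the term $\rho^4$ from the bound in [5].

## 4 | LOWER BOUNDS

Call a possibly randomised method *admissible* if it learns about $\mathcal K$ only through $x_0$ and the oracle, and every oracle centre and every decision lies in the convex hull of $x_0$ and the answers already returned to any node. Query directions, radii, computation and message sizes are unrestricted. Algorithm 1 is admissible.

The hull condition is forced on any oracle-based method that is feasible on every instance for every random seed. Indeed, the current hull is itself a feasible set for which all previous answers are valid. The same reduction is used in [6] for ordinary linear oracles.

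Fix the graph and $d,T,\rho,\mu,\beta,G$, all known to the method. Let $\mathcal R_{\rm nom}$ and $\mathcal R_{\rm glob}$ be the minimax values of $\mathbb ER(T)$ and $\max_i\mathbb ER^i(T)$. The infimum is over admissible methods, and the supremum is over sets, oracles and losses satisfying Assumptions 1 and 2.

All losses below have identity Hessian and gradients of norm at most $5$ on $\mathcal K$. Scaling space by $a=G/(5\mu)$ and replacing $f$ by $\mu a^2f(\cdot/a)$ gives the general case. This preserves $\rho$ and multiplies regret by $G^2/(25\mu)$. It suffices to bound the expected regret on a random instance. In this section $c>0$ is an absolute constant, and other auxiliary symbols are defined afresh.

### 4.1 | The cost of the network

The first bound is the standard delay argument (compare [3, 15]). We include it for completeness.

**Theorem 3.** Both $\mathcal R_{\rm nom}$ and $\mathcal R_{\rm glob}$ are at least $c\,\frac{nG^2}\mu\ln T$. Moreover, for $T\ge1+\Delta$,
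$$\mathcal R_{\rm glob}\ge c\,\frac{nG^2}\mu(1+\Delta)\ln\frac T{1+\Delta}.$$

*Proof.* For the first claim, put $B=1$ and $S=[n]$. For the second, we may assume $\Delta\ge1$ and put $B=\lceil\Delta/2\rceil$. Of two nodes at distance $\Delta$, one, say $i$, has a set $S$ of at least $n/2$ nodes at distance at least $B$ from it.

Let $\mathcal K$ be the segment $[-3/2,3/2]$ on a coordinate axis, with any fixed LLOO. Use $m=\lfloor T/B\rfloor$ phases of $B$ rounds. Put $u_0=0$ and $u_b=u_{b-1}+\chi_b/(2b)$, where $\chi_b$ is a fresh uniform sign if $|u_{b-1}|\le1$ and is zero otherwise. Then $(u_b)$ is a martingale in $\mathcal K$, and
$$\pi_b:=\mathbb E\chi_b^2\ge1-\mathbb Eu_{b-1}^2\ge1-\sum_{a\ge1}\frac1{4a^2}\ge\frac12.$$
In phase $b$, node $j$ receives $\frac12\|x-u_{b-1}\|^2-\mathbf 1_{\{j\in S\}}\chi_bx$. Any remaining rounds use $\frac12\|x-u_m\|^2$.

Given the earlier signs, the decisions being evaluated in phase $b$ are independent of $\chi_b$. Their expected losses are therefore non-negative. The expected total loss of $u_m$ is
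$$B\sum_{b\le m}\pi_b\Big(\frac n{8b}-\frac{|S|}{2b}\Big)\le-\frac{nB}{16}\ln\frac TB.\qquad\square$$

### 4.2 | The cost of the oracle

We construct a polytope whose oracle reveals hidden coordinates slowly, even when all nodes query it in parallel. The construction uses ordered tie-breaking in the style of Nemirovski [14] and a fresh direction in each phase, as in [6, 15]. The additional difficulty is that the oracle must be valid at every centre and radius.

Let $N\ge2$ be even, let $m\ge1$ satisfy $m(N+1)\le d/2$, and put $\gamma=1/(4mN^2\sqrt d)$. Mark $m(N+1)$ distinct coordinates with labels $(b,k)$, where $b\in[m]$ and $0\le k\le N$. The coordinates with first label $b$ form *group* $b$. Write $x[b,k]$ for the corresponding entry of $x$ and $e_{b,k}$ for the basis vector.

For $q\in\mathbb R_{\ge0}^{m\times N}$, put $|q_b|=\sum_{k=1}^Nq_{b,k}$ and
$$Q=\{q\ge0:\ |q_b|\le m^{-1/2}\text{ for all }b\},\qquad\delta(q)=\gamma\Big(N\sqrt m-\sum_{b,k}k\,q_{b,k}\Big).$$
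On $Q$ we have $0\le\delta(q)\le1/(4N\sqrt d)$. Let $\mathcal K$ consist of all points
$$x=\sum_b\Big(s_be_{b,0}+\sum_{k=1}^Nq_{b,k}e_{b,k}\Big)+z,\qquad q\in Q,\quad0\le s_b\le\frac{|q_b|}{\sqrt N},\quad\|z\|_\infty\le\delta(q).\tag{13}$$
This is a polytope containing $x_0=0$. Its points have norm at most $\sqrt{3/2}+1/8<3/2$.

Call $q$ in (13) a *witness* of $x$. With $\delta=\delta(q)$, a point $q\in Q$ is a witness of $x$ exactly when the unmarked entries of $x$ have modulus at most $\delta$ and
$$\big|x[b,k]-q_{b,k}\big|\le\delta\quad(k\ge1),\qquad-\delta\le x[b,0]\le\frac{|q_b|}{\sqrt N}+\delta.\tag{14}$$

Give label $(b,k)$ the *rank* $(b-1)N+\max\{k,1\}$, and let $J_l$ list the positions of the labels of rank at most $l$. Let $\mathcal K_l$ be the set of points with a witness that vanishes on all ranks above $l$. The sets $\mathcal K_l$ are compact, convex and increasing in $l$. Each is determined by $J_l$, and $\mathcal K_l=\mathcal K$ for $l\ge mN$.

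Call $g$ *$l$-light* if $|g[b,k]|\le\frac\gamma2\|g\|_1$ for every label of rank above $l$.

**Lemma 6.** Let $x\in\mathcal K_l$, let $g$ be $l$-light, and let $y\in\mathcal K$. Then some $p\in\mathcal K_{l+1}$ satisfies
$$\langle g,p\rangle\le\langle g,y\rangle,\qquad\|p-x\|\le5\sqrt N\,\|y-x\|.$$

*Proof.* We may assume $l<mN$. Let $q^x$ be a witness of $x$ that vanishes above rank $l$. Let $q$ be a witness of $y$ that maximises $\delta(q)$. Put
$$\delta^x=\delta(q^x),\qquad\delta=\delta(q),\qquad\chi=(\delta^x-\delta)^+,\qquad r=\|y-x\|.$$
Let $r_b$ be the norm of $y-x$ restricted to group $b$, and let $S_{b,k}(q)=\sum_{k'\ge k}q_{b,k'}$. We claim that, for $k\in[N]$,
$$S_{b,k}(q)-S_{b,k}(q^x)\le\sqrt{2N}\,r_b+2N\chi.\tag{15}$$

Suppose first that $q_{b,k'}\le(y[b,k']-\delta)^+$ for all $k'\ge k$. By (14), $q^x_{b,k'}\ge(x[b,k']-\delta^x)^+$. So the left side of (15) is at most $\sqrt Nr_b+N\chi$.

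Otherwise, $q_{b,k^*}>(y[b,k^*]-\delta)^+$ for some $k^*\ge k$. Slightly decreasing this entry increases $\delta(q)$, so by maximality the upper bound on $y[b,0]$ in (14) must be tight. Moving a small amount from $k^*$ to any $k'<k$ also increases $\delta(q)$, and preserves $|q_b|$. Maximality therefore forces $q_{b,k'}=y[b,k']+\delta$ for $1\le k'<k$. Hence
$$S_{b,k}(q)=\sqrt N\big(y[b,0]-\delta\big)-\sum_{1\le k'<k}\big(y[b,k']+\delta\big).$$
By (14), $S_{b,k}(q^x)$ is at least the same expression with $x,\delta^x$ in place of $y,\delta$. Subtracting and applying Cauchy–Schwarz proves (15).

Since $\sum_kk\,q_{b,k}=\sum_kS_{b,k}(q)$ and $\sum_br_b\le\sqrt m\,r$, summing (15) gives
$$\chi\le\gamma N\sqrt{2Nm}\,r+2\gamma mN^2\chi.$$
As $4\gamma mN^2\le1$, it follows that $2N\chi\le\sqrt{2N/m}\,r$. Let $h_b$ be the mass of $q$ in group $b$ on ranks above $l$. The corresponding mass of $q^x$ is zero. So (15) gives $h_b\le\sqrt{2N}(r_b+r/\sqrt m)$, and thus $\|h\|\le2\sqrt{2N}\,r$.

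Now take a representation (13) of $y$ with witness $q$, and modify it as follows.

- In the group containing rank $l+1$, move all the mass of $q$ of higher rank to the entry of rank $l+1$.
- In every later group, set $q_b=0$ and $s_b=0$.
- Leave $z$ unchanged.

Call the resulting witness $q'$ and the resulting point $y'$. Let $\omega\le\sqrt m\|h\|$ be the total mass of $q$ moved or deleted. Then $\delta(q')\ge\delta+\gamma\omega$. The vector $y'-y$ is supported on ranks above $l$, and
$$\|y'-y\|_1\le2\omega,\qquad\|y'-y\|\le\sqrt2\|h\|.$$
The point $p=y'-\gamma\omega\operatorname{sign}(g)$ therefore lies in $\mathcal K_{l+1}$. By lightness,
$$\langle g,p-y\rangle\le2\omega\cdot\frac\gamma2\|g\|_1-\gamma\omega\|g\|_1=0.$$
Finally, $\gamma\sqrt{md}\le1/16$, so $\|p-x\|\le r+(\sqrt2+1/16)\|h\|\le5\sqrt N\,r$. $\square$

**Theorem 4.** Let $H=\rho^{-2}\min\{T^{1/2},(d/n^2)^{1/16}\}$. If $H\ge2$, then on every connected graph,
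$$\min\{\mathcal R_{\rm nom},\mathcal R_{\rm glob}\}\ge c\,\frac{nG^2}\mu\,\rho^2\ln H.$$

*Proof.* For $\rho^2<50$, this follows from Theorem 3. Otherwise put
$$N=2\lfloor\rho^2/50\rfloor,\qquad M=\lfloor H\rfloor,\qquad m=NM^2,\qquad T'=mN/2.$$
Then $\rho^2/50\le N\le\rho^2/25$. The definition of $H$ gives
$$T'\le T,\qquad m(N+1)\le d/2,\qquad n(NM)^8/\sqrt d\le25^{-8}.\tag{16}$$
Choose the positions of the labels uniformly at random without replacement.

**The oracle.** On input $(x,r,g)$, find the least $l\ge0$ such that $x\in\mathcal K_l$ and $g$ is $l$-light. The value $l=mN$ always qualifies. Return the least-norm minimiser of $\langle g,\cdot\rangle$ over $\mathcal K_{l+1}\cap B(x,\rho r)$. By Lemma 6, this is an LLOO with parameter $\rho$.

**The losses.** Put $\alpha_b=1/(3b)$ for $NM\le b\le m$, and $\alpha_b=0$ for $b<NM$. Define
$$v_b=e_{b,0}+\frac2{\sqrt N}\sum_{k>N/2}e_{b,k},\qquad u_b=\sum_{a\le b}\alpha_av_a,\qquad\nu_{b,k}=e_{b,0}-\frac1{\sqrt N}\sum_{k'=1}^ke_{b,k'}.$$
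Since $\alpha_b\sqrt N\le m^{-1/2}$, every $u_b$ lies in $\mathcal K$. In round $t=(b-1)N/2+k\le T'$, with $1\le k\le N/2$, all nodes receive
$$f_t(x)=\tfrac12\|x-u_{b-1}\|^2-\langle\nu_{b,k},x\rangle.$$
This loss is determined by $J_{l_t}$, where $l_t=(b-1)N+k$ and $l_0=0$. After round $T'$, the loss is $\frac12\|x-u_m\|^2$. All gradients have norm at most $3+\sqrt{3/2}<5$ on $\mathcal K$.

The vectors $v_b$ are orthogonal with $\|v_b\|^2=3$, and $\langle\nu_{b,k},u_m\rangle=\alpha_b$ for $k\le N/2$. Hence
$$\sum_{t\le T}f_t(u_m)=\frac N2\sum_b\Big(\frac32b\,\alpha_b^2-\alpha_b\Big)=-\frac N{12}\sum_{b=NM}^{NM^2}\frac1b\le-\frac N{12}\ln M.\tag{17}$$

**What the method can learn.** Fix its random seed. For $t\le T'$, let $\mathcal E_t$ be the event that, in each round $t'\le t$, all query directions are $(l_{t'}-1)$-light. We show by induction that, on $\mathcal E_t$, all answers so far lie in $\mathcal K_{l_t}$ and the history of all nodes through round $t$ coincides with a function of $J_{l_t}$.

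On $\mathcal E_{t-1}$, the queries of round $t$ coincide with functions of $J_{l_t-1}$, because $l_{t-1}\le l_t-1$. By admissibility, their centres lie in $\mathcal K_{l_t-1}$. If their directions are $(l_t-1)$-light, the oracle selects an index $l\le l_t-1$ that can be computed from $J_{l_t-1}$. Its answer then lies in $\mathcal K_{l_t}$ and is determined by $J_{l_t}$. This completes the induction.

Given $J_{l_t-1}$, each remaining label is uniform on at least $d/2$ positions. Any vector $g$ has at most $2/\gamma$ entries of modulus above $\frac\gamma2\|g\|_1$. A union bound over rounds, nodes and labels gives
$$\Pr(\mathcal E_{T'}^c)\le T'\cdot n\cdot2mN\cdot\frac4{\gamma d}=\frac{16nm^3N^4}{\sqrt d}.$$

**The loss of the method.** On $\mathcal E_{T'}$, each decision $x$ in round $t\le T'$ lies in $\mathcal K_{l_t}$. Represent it by (13) with a witness vanishing above rank $l_t$. Since $\|\nu_{b,k}\|_1\le N$,
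$$\langle\nu_{b,k},x\rangle=s_b-\frac{|q_b|}{\sqrt N}+\langle\nu_{b,k},z\rangle\le\frac1{4\sqrt d}.$$
In all cases $f_t\ge-2$ on $\mathcal K$, and $f_t\ge0$ after round $T'$. By (16), every node $j$ therefore satisfies
$$\mathbb E\sum_{t\le T}f_t(x_{j,t})\ge-\frac{T'}{4\sqrt d}-2T'\Pr(\mathcal E_{T'}^c)\ge-\frac{17nm^4N^5}{\sqrt d}\ge-\frac{17N}{25^8}.$$
Together with (17), this shows that the expected nominal regret and each expected global regret are at least $\frac{nN}{24}\ln M$. Since $N\ge\rho^2/50$ and $M\ge\sqrt H$, the theorem follows. $\square$

**Remark 6.** Taking $d$ large in Theorem 4 shows that any bound $C_1+C_2\ln T$ with $C_1,C_2$ independent of $d$ and $T$ must have $C_2=\Omega(n\rho^2G^2/\mu)$. Thus the factor $\rho^2$ in [5] is optimal among dimension-free bounds, and the dependence on $d$ in Theorems 1 and 2 cannot be removed. It also follows that the bounds stated in [1], whose coefficients of $\log T$ do not involve $\rho$, cannot hold for all LLOOs with dimension-free constants. None of the proofs here relies on them.

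### 4.3 | The minimax regret

**Corollary 1.** Suppose that $T\ge\max\{(1+\Delta)^2,(2\rho)^8\}$ and $d\ge\max\{\kappa,\,n^4(2\rho)^{64}\}$. Then, with absolute implied constants,
$$\mathcal R_{\rm nom}=\Theta\Big(\frac{nG^2}\mu\big[\ln T+\rho^2\ln\min\{T,d\}\big]\Big),$$
$$\mathcal R_{\rm glob}=\Theta\Big(\frac{nG^2}\mu\big[(1+\Delta)\ln T+\rho^2\ln\min\{T,d\}\big]\Big).$$
Algorithm 1, with $\lambda=1/2$ and the routine of Remark 2(a), attains both rates simultaneously.

*Proof.* Here $\kappa$, $\rho$ and $\tau$ are all at most $d$, so $\ln T_0=O(\ln d)$. Theorems 1 and 2 give the upper bounds. The hypotheses also imply $T/(1+\Delta)\ge\sqrt T$ and $H\ge4\min\{T,d\}^{1/32}$. Taking the larger of the bounds in Theorems 3 and 4 gives the lower bounds. $\square$

## 5 | CONCLUSION

For smooth, strongly convex losses fixed in advance, one local linear optimisation call per round gives the same order of growth in $T$ as exact projection, for both nominal and global regret. The oracle adds a term of order $n\rho^2\log(2\kappa d\rho\tau)$ that does not grow with the horizon. In the range of Corollary 1, this term and the network term are both optimal.

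The horizon-free bound on the oracle cost holds in expectation, and it uses smoothness and the independence of the losses from the nodes' random choices. Whether a comparable bound holds with $O(d)$ memory for non-smooth or adaptively chosen losses is not settled here. The minimax regret for dimensions and horizons below the thresholds of Corollary 1 is also left open.
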